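\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\mc}{\succeq_{\operatorname{m.c.}}}
\newcommand{\lsn}{\succeq_{\operatorname{l.n.}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The R\'enyi more capable and less noisy orders coincide for binary inputs
exactly when $\alpha\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When the R\'enyi more capable and less noisy orders coincide}
\institute{}
\maketitle

\begin{abstract}
The less noisy order differs from the more capable order by an auxiliary random
variable. For Shannon's mutual information this difference matters already for
binary inputs. We ask whether it still matters for R\'enyi mutual information of
order $\alpha\in(0,\infty)$. Working with finite alphabets, we show that the two
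R\'enyi orders coincide on binary input channels if and only if $\alpha\geq2$, and
that they never coincide on larger input alphabets. This yields a universal form of
information combining. Let arbitrarily correlated bits be observed through
independent binary input symmetric output (BISO) channels of prescribed
$\alpha$-capacities. If $\alpha\geq2$, the Arimoto conditional entropy of any random
variable correlated with these bits is minimized by erasure channels and maximized
by binary symmetric channels. Both statements fail for every $\alpha<2$. The main
tool is an integral representation of $\ell_\alpha$-norms on the cone spanned by two
nonnegative vectors.
\end{abstract}

\section{Introduction}

There are several ways to say that one noisy channel retains more information than
another. K\"orner and Marton~\cite{KM} introduced two of them. The more capable order
compares the information that the outputs carry about the input. The less noisy
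order compares the information that they carry about any auxiliary variable
correlated with the input. For binary inputs the first is a comparison of two curves.
The second is strictly stronger and, unlike the first, it is inherited by channels
that are synthesized from several channel uses~\cite{RP,GRP}.

The gap is particularly visible for binary input symmetric output (BISO) channels.
Geng et al.~\cite{Geng} proved that at fixed capacity the binary erasure channel (BEC)
is the most capable of them and the binary symmetric channel (BSC) the least capable.
Yet neither is best for every task. The BEC is best for estimating a repeated bit,
and the BSC is best for estimating the parity of independent uniform
bits~\cite{Land,SSZ}. To make the two channels extremal in the less noisy order, one
fixes a different parameter, such as the $\chi^2$-capacity or a contraction
coefficient~\cite{RP,HS}.

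Hirche~\cite{Hirche} recently defined the $\alpha$-more capable order by means of
R\'enyi mutual information and showed that the BEC and the BSC are extremal at fixed
$\alpha$-capacity. He names the inclusion of auxiliary variables as a direction for
further work. The Shannon case suggests that this leads to a new and stronger order.
We ask whether the auxiliary variable can instead be redundant.

For binary inputs, we show that it is redundant exactly when $\alpha\geq2$
(Theorem~\ref{thm:main}). In this range the $\alpha$-more capable order is therefore
stable under combining independent channel uses, and the BEC and the BSC are
extremal for the Arimoto entropy of every target variable at once
(Corollary~\ref{cor:comb}). We also obtain a sharp strong data processing inequality
(Corollary~\ref{cor:sdpi}). With three or more input letters the auxiliary variable
is never redundant.

The closest earlier results are of two kinds. At $\alpha=\infty$, Arimoto's entropy
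measures the probability of a correct guess, and the redundancy is Blackwell's
theorem on dichotomies~\cite{Blackwell}; see also~\cite{Buscemi}. Both orders then
equal degradation, which is false for finite $\alpha$. For finite $\alpha$, extremal
properties of the BEC and the BSC have been studied for particular operations,
namely parity and repetition~\cite{Alsan,H20,HGT}. In particular, Hsu et
al.~\cite{Hsu} gave versions of Mrs.~Gerber's lemma for Arimoto's entropy of order at
least two. These results concern two binary variables linked by a BSC, or a single
combining step. Here the auxiliary variable, its alphabet and the joint distribution
are arbitrary.

\section{Preliminaries and technical tools}

\subsection{Notation}

All alphabets are finite, logarithms are natural, and $\alpha\in(0,\infty)$. We write
$p=1/\alpha$, $x_+=\max\{x,0\}$ and $\|f\|_\alpha=(\sum_u f_u^\alpha)^p$ for a
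nonnegative vector $f$. Complex powers are principal values. Unless stated otherwise,
channels have input alphabet $\{0,1\}$, and output letters that never occur are
discarded. A channel is BISO if $W(y|0)=W(-y|1)$ for an involution $y\mapsto-y$ of
its output alphabet. Equivalently, it is a mixture of BSCs in which the receiver
learns which BSC was used. We write $BSC(q)$ and $BEC(\epsilon)$ for crossover
probability $q$ and erasure probability $\epsilon$.

\subsection{R\'enyi mutual information}

For $\alpha\neq1$, Sibson's mutual information~\cite{Sibson,Verdu} is
\begin{align}
I^S_\alpha(U:Y)=\frac{\alpha}{\alpha-1}\log\sum_y
\Big(\sum_u P_U(u)P_{Y|U}(y|u)^\alpha\Big)^{p}.
\end{align}
Arimoto's conditional entropy~\cite{Arimoto} is
$H^A_\alpha(U|Y)=\frac{\alpha}{1-\alpha}\log K_\alpha(U|Y)$, where
\begin{align}
K_\alpha(U|Y)=\sum_y\|P_{UY}(\cdot,y)\|_\alpha ,
\end{align}
and his mutual information is $I^A_\alpha(U:Y)=H_\alpha(U)-H^A_\alpha(U|Y)$. At
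$\alpha=1$ the entropies and informations are Shannon's. For fixed $P_{Y|U}$,
Arimoto's information at $P_U$ equals Sibson's at the distribution proportional to
$P_U^\alpha$. The $\alpha$-capacity is $C_\alpha(W)=\max_{P_X}I^S_\alpha(X:Y)$. For a
BISO channel the uniform input attains the maximum.

\subsection{R\'enyi partial orders}

The first half of the following definition is from~\cite{Hirche}. Orders of both
types have also been considered for general entropies~\cite{AKM}.

\begin{definition}
Let $W_1:X\mapsto Y_1$ and $W_2:X\mapsto Y_2$ have a common input alphabet. We call
$W_1$ $\alpha$-more capable than $W_2$, written $W_1\mc^\alpha W_2$, if
\begin{align}
I^S_\alpha(X:Y_1)\geq I^S_\alpha(X:Y_2)\quad\text{for all }P_X.
\end{align}
We call $W_1$ $\alpha$-less noisy than $W_2$, written $W_1\lsn^\alpha W_2$, if
\begin{align}
I^S_\alpha(U:Y_1)\geq I^S_\alpha(U:Y_2)\quad\text{for all }P_{UX},
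\end{align}
where $U$ takes values in any finite set and $U-X-Y_i$ is a Markov chain.
\end{definition}

Normalized powers permute the set of distributions, so both orders stay the same if
$I^A_\alpha$ replaces $I^S_\alpha$. Choosing $U=X$ shows that $\lsn^\alpha$ implies
$\mc^\alpha$. We will use the following known result.

\begin{lemma}[Corollary 2 in~\cite{Hirche}; for $\alpha=1$ see~\cite{Geng}]
\label{lem:known}
Let a BISO channel $W$, a BEC and a BSC have the same $\alpha$-capacity. If
$\alpha\notin(\frac13,\frac12)$, then $BEC\mc^\alpha W\mc^\alpha BSC$. If
$\alpha\in(\frac13,\frac12)$, then $BSC\mc^\alpha W\mc^\alpha BEC$.
\end{lemma}

A standard local expansion gives a necessary condition for the less noisy order. For
$0<x<1$, let
\begin{align}
J_W(x)=\sum_y\frac{(W(y|0)-W(y|1))^2}{xW(y|0)+(1-x)W(y|1)} .
\end{align}

\begin{lemma}\label{lem:fisher}
If $W_1\lsn^\alpha W_2$, then $J_{W_1}(x)\geq J_{W_2}(x)$ for all $0<x<1$.
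\end{lemma}

\begin{proof}
Let $U$ be uniform on $\{\pm1\}$ and $P(X=0|U)=x+sU$. Taylor expansion gives
$I^S_\alpha(U:Y_i)=\frac\alpha2s^2J_{W_i}(x)+o(s^2)$ as $s\to0$.\qed
\end{proof}

\subsection{Trigonometric inequalities and an Abel integral}

In this subsection $\alpha\geq2$, and we put
\begin{align}
\gamma=\frac\pi\alpha\leq\frac\pi2,\qquad \beta=\alpha-2\geq0,
\qquad\text{so that}\quad\beta\gamma=\pi-2\gamma .
\end{align}
We use freely that $\frac{\sin x}{x}$ and $x\cot x$ decrease on $(0,\pi)$.

\begin{lemma}\label{lem:sine}
For $\alpha\geq2$ and $0\leq d\leq\gamma$,
\begin{align}
\sin d\,\sin(\gamma-d)\leq\frac{\sin\gamma}{\alpha}\sin(\alpha d)
\leq\sin d\,\sin(\gamma+(\alpha-1)d).
\end{align}
\end{lemma}

\begin{proof}
Let $v(d)$ be either of the two outer expressions. Then $v(0)=v(\gamma)=0$, and
$v(d)/\sin(\alpha d)\to\frac{\sin\gamma}{\alpha}$ as $d\to0$. The derivative of this
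quotient has the sign of $\Omega=v'\sin(\alpha d)-\alpha v\cos(\alpha d)$, and
\begin{align}
\Omega(0)=\Omega(\gamma)=0,\qquad \Omega'=(v''+\alpha^2v)\sin(\alpha d).
\end{align}

For the expression on the right, $v''+\alpha^2v=2(\alpha-1)\cos(\gamma+\beta d)$ is
nonincreasing on $[0,\gamma]$. So $\Omega'$ can change sign only from positive to
negative. Hence $\Omega\geq0$, which gives the upper bound.

For the expression on the left we also have $\Omega(\gamma/2)=0$, and
\[
v''+\alpha^2v=\tfrac12\big[(\alpha^2-4)\cos(\gamma-2d)-\alpha^2\cos\gamma\big]
\]
is nondecreasing on $[0,\gamma/2]$. Hence $\Omega\leq0$ on that interval. This gives
the lower bound there, and the symmetry $d\mapsto\gamma-d$ gives the rest.\qed
\end{proof}

\begin{lemma}\label{lem:trig}
Let $\alpha\geq2$, let $\theta,\eta>0$ with $\theta+\eta=\gamma$, and let
$-\theta<\delta<\eta$. Then
\begin{align}
\sin\delta\,\sin((\alpha-1)\delta+\eta-\theta)
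&\geq\frac{\sin(\eta-\theta)}{\alpha}\,\sin(\alpha\delta),\label{eq:trig1}\\
\sin\delta\,\sin(\theta+\delta)\sin(2\eta+\beta\delta)
&\geq\frac{\sin\theta\,\sin(2\eta)}{\alpha}\,\sin(\alpha\delta).\label{eq:trig2}
\end{align}
\end{lemma}

\begin{proof}
Both claims are trivial for $\delta=0$.

Inequality~\eqref{eq:trig1} is invariant under
$(\delta,\theta,\eta)\mapsto(-\delta,\eta,\theta)$, so we may take $\delta>0$. With
$\kappa=\eta-\theta\in(-\gamma,\gamma)$, its left side minus its right side is
$D_1\cos\kappa-D_2\sin\kappa$, where
\begin{align}
D_1&=\sin\delta\,\sin((\alpha-1)\delta)>0,\\
D_2&=\frac{D_1}{\alpha}\big[\cot\delta-(\alpha-1)\cot((\alpha-1)\delta)\big]\geq0.
\end{align}
This is nonnegative for $\kappa\leq0$. On $[0,\gamma]$ it decreases in $\kappa$, and
at $\kappa=\gamma$ it is nonnegative by the upper bound of Lemma~\ref{lem:sine}.

The right side of~\eqref{eq:trig2} has the sign of $\delta$. The left side divided by
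the right side is $R_1R_2R_3$, where
\begin{align}
R_1=\frac{\alpha\sin\delta}{\sin(\alpha\delta)},\qquad
R_2=\frac{\sin(\theta+\delta)}{\sin\theta},\qquad
R_3=\frac{\sin(2\eta+\beta\delta)}{\sin(2\eta)} .
\end{align}
We must show that this product is at least $1$ for $\delta>0$ and at most $1$ for
$\delta<0$.

Let $\delta>0$. From $\sin(\alpha\delta)/\alpha\leq\sin(2\delta)/2$ we get
$R_1\geq1/\cos\delta$. Moreover,
$\theta\cot\theta\geq\cos\theta\geq1-2\theta/\pi\geq\beta/\alpha$. Therefore
\begin{align}
R_1R_2\geq1+\tan\delta\,\cot\theta\geq1+\frac{\beta\delta}{\alpha\theta}.
\end{align}
Put $y=\pi-2\eta-\beta\delta$. Then $y\geq\pi-\alpha\eta=\alpha\theta$ and
$y+\beta\delta<\pi$, so
\begin{align}
R_3=\frac{\sin y}{\sin(y+\beta\delta)}\geq\frac{y}{y+\beta\delta}
\geq\Big(1+\frac{\beta\delta}{\alpha\theta}\Big)^{-1}.
\end{align}
Thus $R_1R_2R_3\geq1$.

Now let $\delta=-d<0$ and put $c=\cot\theta-\cot\gamma>0$. The lower bound of
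Lemma~\ref{lem:sine} gives $R_1\leq\sin\gamma/\sin(\gamma-d)$, and hence
\begin{align}
0<R_1R_2\leq\frac{1-\tan d\,\cot\theta}{1-\tan d\,\cot\gamma}\leq1-cd,
\end{align}
because the denominator lies in $(0,1]$. It suffices to show that
\[
R_3=\cos(\beta d)-\sin(\beta d)\cot(2\eta)\leq1+cd.
\]
If $\eta\leq\pi/4$, then $R_3\leq1$, since $0\leq\beta d<\pi$. If $\eta>\pi/4$, then
$\theta<\gamma/2$, so
$c\geq\cot(\gamma/2)-\cot\gamma=1/\sin\gamma\geq1/\gamma$. As
$\pi-2\eta>\beta\gamma$, we obtain
\begin{align}
R_3\leq1+\frac{\beta d}{\pi-2\eta}\leq1+\frac d\gamma\leq1+cd .
\end{align}
This completes the proof.\qed
\end{proof}

The last tool is a positivity criterion for Abel's integral equation.

\begin{lemma}\label{lem:abel}
Let $B$ be continuous and convex on $[0,\infty)$ and continuously differentiable on
$(0,\infty)$. Suppose that $0<B(x)\leq Cx$ for some $C$ and all $x>0$. Then there is
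a finite positive measure $\mu$ on $[0,\infty)$ with
\begin{align}
B(x)^p=\sin\gamma\int(x-s)_+^p\dd\mu(s),\qquad x\geq0 .
\end{align}
\end{lemma}

\begin{proof}
We have $B(0)=0$, and convexity gives $0<B'\leq C$ on $(0,\infty)$. So $B$ has a
concave inverse $L$ on $[0,\infty)$ with $L'\geq1/C$. For $x>0$ define
\begin{align}
M(x)=\int_0^x(x-y)^{-p}\dd\big(B(y)^p\big).
\end{align}
Substitute $B(y)=\tau B(x)$. Since $x-y=B(x)\int_\tau^1L'(\sigma B(x))\dd\sigma$,
this gives
\begin{align}
M(x)=p\int_0^1\Big(\int_\tau^1L'(\sigma B(x))\dd\sigma\Big)^{-p}\tau^{p-1}\dd\tau .
\end{align}
Hence $M$ is nondecreasing, because $L'$ is nonincreasing, and bounded, because
$L'\geq1/C$. Let $\mu$ be the measure with $\mu([0,s])=M(s+)/\gamma$. Tonelli's
theorem and the beta integral
$\int_y^x(x-s)^{p-1}(s-y)^{-p}\dd s=\pi/\sin\gamma$ yield
\begin{align}
\int(x-s)_+^p\dd\mu(s)=\frac p\gamma\int_0^x(x-s)^{p-1}M(s)\dd s
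=\frac{B(x)^p}{\sin\gamma},
\end{align}
as claimed.\qed
\end{proof}

\section{Main results}

Given $P_{UX}$ with $X$ binary, put $f_u=P_{UX}(u,0)$ and $g_u=P_{UX}(u,1)$. For a
channel $W:X\mapsto Y$ we then have
\begin{align}\label{eq:KN}
K_\alpha(U|Y)=\sum_y\big\|W(y|0)f+W(y|1)g\big\|_\alpha .
\end{align}
If $U=X$, then $f$ and $g$ have disjoint supports. For $g\neq0$ the function
$\|af+bg\|_\alpha$ is then a multiple of $(sa^\alpha+b^\alpha)^p$ for some $s\geq0$.
We will show that for $\alpha\geq2$ the general case is a positive mixture of these
special ones, up to a linear term.

To find the mixture, we set $a=1$ and continue $b$ to the ray $b=x^pe^{i\gamma}$,
$x\geq0$. There the special function has imaginary part $\sin\gamma\,(x-s)_+^p$. In
view of Lemma~\ref{lem:abel}, the key step is the following.

\begin{lemma}\label{lem:convex}
Let $\alpha\geq2$ and let $f,g$ be vectors with strictly positive entries. Put
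\begin{align}
w(x)=\sum_u\big(f_u+g_ux^pe^{i\gamma}\big)^\alpha,\qquad
\psi(x)=\im\big(w(x)^p\big).
\end{align}
Then $B=\psi^\alpha$ satisfies the assumptions of Lemma~\ref{lem:abel}.
\end{lemma}

\begin{proof}
For $x>0$, the number $\ell_u=f_u+g_ux^pe^{i\gamma}$ has argument $t_u\in(0,\gamma)$.
So each $w_u=\ell_u^\alpha$ lies in the open upper half-plane, and so does $w$. Hence
$\psi$ is smooth and positive on $(0,\infty)$. As $w(0)>0$, we have $\psi(x)=O(x^p)$
for $x\to0$, and the same bound is clear for $x\to\infty$. It remains to prove that
$B''(x)\geq0$ for $x>0$.

Fix $x$ and write $w=|w|e^{i\alpha\theta}$ with $0<\theta<\gamma$. Put
$\eta=\gamma-\theta$, $\delta_u=t_u-\theta\in(-\theta,\eta)$ and $m_u=|w_u|/|w|$.
Then $w_u/w=m_ue^{i\alpha\delta_u}$, and summing over $u$ gives
\begin{align}\label{eq:constraints}
\sum_um_u\cos(\alpha\delta_u)=1,\qquad\sum_um_u\sin(\alpha\delta_u)=0 .
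\end{align}
Let $c_u=g_ux^pe^{i\gamma}/\ell_u$. By the law of sines,
\begin{align}\label{eq:cu}
c_u=\frac{\sin t_u}{\sin\gamma}\,e^{i(\gamma-t_u)},\qquad
1-c_u=\frac{\sin(\gamma-t_u)}{\sin\gamma}\,e^{-it_u}.
\end{align}
Differentiation gives $xw_u'=c_uw_u$ and $x^2w_u''=-(1-p)c_u(1-c_u)w_u$. With
\begin{align}
\zeta=\sum_um_ue^{i\alpha\delta_u}c_u,\qquad
\xi=\sum_um_ue^{i\alpha\delta_u}c_u(1-c_u),
\end{align}
we therefore have $\psi=|w|^p\sin\theta$ and
\begin{align}
x\psi'=p|w|^p\im(e^{i\theta}\zeta),\qquad
x^2\psi''=-p(1-p)|w|^p\im\big(e^{i\theta}(\zeta^2+\xi)\big).
\end{align}
The sign of $B''$ is that of $\psi\psi''+(\alpha-1)\psi'^2$. Using
$(\alpha-1)p^2=p(1-p)$ and the identity
$\big(\im(e^{i\theta}\zeta)\big)^2-\sin\theta\,\im(e^{i\theta}\zeta^2)=(\im\zeta)^2$,
we find
\begin{align}\label{eq:second}
x^2\big(\psi\psi''+(\alpha-1)\psi'^2\big)
=\frac{p(1-p)|w|^{2p}}{\sin^2\gamma}\,\big(S^2-T\sin\theta\big),
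\end{align}
where $S=\sin\gamma\,\im\zeta$ and $T=\sin^2\gamma\,\im(e^{i\theta}\xi)$.
By~\eqref{eq:cu},
\begin{align}
S&=\sum_um_u\sin(\theta+\delta_u)\sin(\eta+(\alpha-1)\delta_u),\\
T&=\sum_um_u\sin(\theta+\delta_u)\sin(\eta-\delta_u)\sin(\eta+\beta\delta_u).
\end{align}

The product-to-sum formula gives the two identities
\begin{align*}
\sin(\theta+\delta)\sin(\eta+(\alpha-1)\delta)-\sin\theta\,\sin(\eta+\alpha\delta)
&=\sin\delta\,\sin((\alpha-1)\delta+\eta-\theta),\\
\sin\eta\,\sin(\eta+(\alpha-1)\delta)-\sin(\eta-\delta)\sin(\eta+\beta\delta)
&=\sin\delta\,\sin(2\eta+\beta\delta).
\end{align*}
Since $\sum_um_u\sin(\eta+\alpha\delta_u)=\sin\eta$ by~\eqref{eq:constraints}, they
imply
\begin{align}
S-\sin\theta\,\sin\eta&=\sum_um_u\sin\delta_u\,\sin((\alpha-1)\delta_u+\eta-\theta),\\
S\sin\eta-T&=\sum_um_u\sin\delta_u\,\sin(\theta+\delta_u)\sin(2\eta+\beta\delta_u).
\end{align}
By Lemma~\ref{lem:trig}, each right side is bounded below by a multiple of
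$\sum_um_u\sin(\alpha\delta_u)$, which is zero. Thus $S\geq\sin\theta\,\sin\eta>0$
and
\begin{align}
T\sin\theta\leq S\sin\theta\,\sin\eta\leq S^2 .
\end{align}
By~\eqref{eq:second}, $B''(x)\geq0$.\qed
\end{proof}

We can now recover the norm from its boundary values, as in the classical inversion
of generalized Stieltjes transforms~\cite{Sumner}.

\begin{theorem}[An integral representation]\label{thm:rep}
Let $\alpha\geq2$ and let $f,g$ be nonnegative vectors. There is a finite positive
measure $\mu$ on $[0,\infty)$ such that for all $a,b\geq0$,
\begin{align}\label{eq:rep}
\|af+bg\|_\alpha=a\|f\|_\alpha+\int\big[(sa^\alpha+b^\alpha)^p-s^pa\big]\dd\mu(s).
\end{align}
\end{theorem}

\begin{proof}
Assume first that all entries of $f$ and $g$ are strictly positive. By
Lemmas~\ref{lem:abel} and~\ref{lem:convex}, there is a finite positive measure $\mu$
with $\psi(x)=\sin\gamma\int(x-s)_+^p\dd\mu(s)$. For $\im r\geq0$ define
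\begin{align}
E(r)=\Big(\sum_u(f_u+g_ur^p)^\alpha\Big)^p-\|f\|_\alpha
-\int\big[(s+r)^p-s^p\big]\dd\mu(s).
\end{align}
Each term of the sum is nonzero with argument in $[0,\pi)$, so the same holds for the
sum. Considering $s\leq2|r|$ and $s>2|r|$ separately shows that
$|(s+r)^p-s^p|\leq5|r|^p$. Hence $E$ is continuous on the closed upper half-plane,
holomorphic in its interior, and $O(1+|r|^p)$.

The function $E$ is real on $[0,\infty)$. It is also real on the negative axis, by the
choice of $\mu$. By Schwarz reflection it extends to an entire function, which is
constant because $p<1$. As $E(0)=0$, it vanishes. Taking $r=(b/a)^\alpha$
proves~\eqref{eq:rep} for $a>0$. The integrand in~\eqref{eq:rep} lies in $[0,b]$, so
the case $a=0$ follows by dominated convergence. In particular, $\mu$ has total mass
$\|g\|_\alpha$.

In general, approximate $f$ and $g$ by strictly positive vectors. The corresponding
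measures have bounded mass, so a subsequence converges vaguely on $[0,\infty)$. For
$a>0$ the integrand is continuous in $s$ and tends to zero as $s\to\infty$.
Thus~\eqref{eq:rep} passes to the limit, and $a=0$ follows as before.\qed
\end{proof}

Insert~\eqref{eq:rep} into~\eqref{eq:KN}. Let $X_s$ be an input with
$P(X_s=0)=s/(1+s)$, and let $Y_s$ be the corresponding output of $W$. Since
$\sum_yW(y|0)=1$, we get for $\alpha\geq2$
\begin{align}\label{eq:mixture}
K_\alpha(U|Y)=\|f\|_\alpha
+\int\Big[(1+s)^p\,e^{(1-p)I^S_\alpha(X_s:Y_s)}-s^p\Big]\dd\mu(s).
\end{align}
The measure $\mu$ depends on $P_{UX}$ and $\alpha$, but not on the channel. The next
lemma will show that the threshold $2$ cannot be lowered.

\begin{lemma}\label{lem:counter}
Let $0<\alpha<2$. For all sufficiently small $q>0$, the channel $BSC(q)$ and the BEC
of the same $\alpha$-capacity are incomparable in the $\alpha$-less noisy order.
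\end{lemma}

\begin{proof}
Let $k(q)=(q^\alpha+(1-q)^\alpha)^p$ for $\alpha\neq1$, and let $k$ be the binary
entropy for $\alpha=1$. Put
\begin{align}\label{eq:eps}
\epsilon(q)=\frac{k(q)-k(0)}{k(1/2)-k(0)} .
\end{align}
For a mixture of BSCs with uniform input, the R\'enyi mutual information is a strictly
decreasing function of the average of $\epsilon$ over the mixture. A BEC is a mixture
of $BSC(0)$ and $BSC(1/2)$. So the BEC in question has erasure probability
$\epsilon(q)$, which lies in $(0,1)$ for $0<q<\frac12$.

The function $J_{BEC}(x)=\frac{1-\epsilon(q)}{x(1-x)}$ is unbounded, whereas
$J_{BSC}$ is bounded. By Lemma~\ref{lem:fisher}, $BSC\lsn^\alpha BEC$ fails.

For the other direction, let $U$ be a uniform bit and obtain $X$ from $U$ through
$BSC(q)$. Following this by $BSC(q)$ gives the average $\epsilon(2q-2q^2)$. Following
it by the BEC gives the average $2\epsilon(q)-\epsilon(q)^2$. Thus
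$BEC\lsn^\alpha BSC$ requires
\begin{align}
\Delta(q):=\epsilon(2q-2q^2)-2\epsilon(q)+\epsilon(q)^2\geq0 .
\end{align}
Let $c=1/|k(1/2)-k(0)|$. As $q\to0$, we have $\epsilon(q)=cpq^\alpha+o(q^\alpha)$ for
$\alpha<1$, and $\epsilon(q)=c(q-pq^\alpha)+O(q^2)$ for $1<\alpha<2$. In both cases
\begin{align}
\Delta(q)=-cp\,|2^\alpha-2|\,q^\alpha+o(q^\alpha).
\end{align}
For $\alpha=1$ we have $\epsilon(q)=c(q-q\log q)+O(q^2)$, so $\Delta(q)=-2q+o(q)$. In
every case $\Delta(q)<0$ for small $q$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For $\alpha\in(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha\geq2$.
\item[(b)] For all binary input channels, $W_1\mc^\alpha W_2$ if and only if
$W_1\lsn^\alpha W_2$.
\item[(c)] The equivalence in (b) holds for all pairs of BISO channels with equal
$\alpha$-capacity.
\item[(d)] Whenever a BISO channel $W$, a BEC and a BSC have the same
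$\alpha$-capacity,
\begin{align}\label{eq:extremal}
BEC\lsn^\alpha W\lsn^\alpha BSC .
\end{align}
\end{enumerate}
For $\alpha<2$, each of the two relations in~\eqref{eq:extremal} fails for some $W$.
\end{theorem}

\begin{proof}
Let $\alpha\geq2$ and $W_1\mc^\alpha W_2$. For every $P_{UX}$ and every $s$, the
integrand in~\eqref{eq:mixture} is at least as large for $W_1$ as for $W_2$. Hence
$K_\alpha(U|Y_1)\geq K_\alpha(U|Y_2)$, that is,
$I^A_\alpha(U:Y_1)\geq I^A_\alpha(U:Y_2)$. This proves (b) and (c), and (d) follows
from Lemma~\ref{lem:known}.

Let $\alpha<2$. The two channels of Lemma~\ref{lem:counter} are $\alpha$-more capable
comparable by Lemma~\ref{lem:known}, so (b) and (c) fail. Taking $W$ to be this BSC
or this BEC violates the first or the second relation in~\eqref{eq:extremal},
respectively.\qed
\end{proof}

The theorem cannot be explained by degradation. The channel $BEC(\epsilon)$ can be
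degraded to $BSC(q)$ only if $\epsilon\leq2q$. But the function in~\eqref{eq:eps} is
strictly concave for every finite $\alpha$, so $\epsilon(q)>2q$ for $0<q<\frac12$.

For $\alpha\geq2$, every criterion for the $\alpha$-more capable order of binary input
channels now applies to the $\alpha$-less noisy order. This includes the
$\alpha$-Lorenz curve criterion of~\cite[Theorem~1]{Hirche}. The comparison also
extends to many channel uses.

\begin{corollary}[Universal information combining]\label{cor:comb}
Let $\alpha\geq2$, and let $(U,R,X_1,\dots,X_n)$ have any joint distribution with
binary $X_i$. Let $Y^n$ and $Z^n$ be obtained by sending the $X_i$ through
independent channels $W_i$ and $V_i$, respectively. If $W_i\mc^\alpha V_i$ for all
$i$, then
\begin{align}\label{eq:comb}
H^A_\alpha(U|Y^nR)\leq H^A_\alpha(U|Z^nR).
\end{align}
In particular, if all $W_i$ are BISO, then
\begin{align}\label{eq:sandwich}
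H^A_\alpha(U|Y^n_{BEC}R)\leq H^A_\alpha(U|Y^nR)\leq H^A_\alpha(U|Y^n_{BSC}R),
\end{align}
where the subscript means that each $W_i$ is replaced by the BEC or the BSC of the
same $\alpha$-capacity. For every $\alpha<2$, each inequality in~\eqref{eq:sandwich}
can fail already for $n=1$.
\end{corollary}

\begin{proof}
Replace the channels one at a time. At step $i$, let $R'$ consist of $R$ and the
current outputs at all other positions. Then $(U,R')-X_i-Y_i$ is a Markov chain, and
\begin{align}
K_\alpha(U|Y_iR')=\sum_{r}P(R'=r)\,K_\alpha(U|Y_i,R'=r).
\end{align}
The same holds for $Z_i$. Applying Theorem~\ref{thm:main}(b) to each conditional
distribution of $(U,X_i)$ proves~\eqref{eq:comb}. Lemma~\ref{lem:known} then
gives~\eqref{eq:sandwich}. The last claim is the last claim of
Theorem~\ref{thm:main}.\qed
\end{proof}

The bounds~\eqref{eq:sandwich} are attained, so they are the best possible ones in
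terms of the numbers $C_\alpha(W_i)$. They cover parity and repetition nodes, the
synthetic channels of polar codes, and the message or any single bit of an arbitrary
binary code. Letting $P_U$ vary in~\eqref{eq:comb} with $P_{X^nR|U}$ fixed shows that
all these constructions preserve the $\alpha$-more capable order when $\alpha\geq2$.

We next determine a contraction coefficient. For $\alpha\geq2$, put
\begin{align}
G_\alpha(U:Y)=e^{(1-p)I^S_\alpha(U:Y)}-1,\qquad
\lambda_\alpha(W)=\sup_{P_{UX}}\frac{G_\alpha(U:Y)}{G_\alpha(U:X)},
\end{align}
where suprema run over the distributions with nonzero denominator.

\begin{corollary}\label{cor:sdpi}
Let $\alpha\geq2$. For every binary input channel, the supremum defining
$\lambda_\alpha(W)$ may be restricted to $U=X$. If $W$ is BISO, then
\begin{align}
\lambda_\alpha(W)=\frac{e^{(1-p)C_\alpha(W)}-1}{2^{1-p}-1}.
\end{align}
\end{corollary}

\begin{proof}
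By data processing, the ratios lie in $[0,1]$. If $Z$ is the output of
$BEC(1-\lambda)$, then $G_\alpha(U:Z)=\lambda G_\alpha(U:X)$. So the full supremum is
the least $\lambda$ with $BEC(1-\lambda)\lsn^\alpha W$, and the restricted supremum
is the least $\lambda$ with $BEC(1-\lambda)\mc^\alpha W$. These agree by
Theorem~\ref{thm:main}. For a BISO channel, the uniform input gives the stated value
as a lower bound. The BEC with this value of $\lambda$ has $\alpha$-capacity
$C_\alpha(W)$, so Lemma~\ref{lem:known} gives the upper bound.\qed
\end{proof}

\subsection{Larger input alphabets}

The restriction to binary inputs is necessary.

\begin{proposition}
For every $\alpha\in(0,\infty)$ and every input alphabet with at least three letters,
there are channels for which $W_1\mc^\alpha W_2$ holds and $W_1\lsn^\alpha W_2$
fails.
\end{proposition}

\begin{proof}
Duplicating an input letter affects neither order. So Theorem~\ref{thm:main} covers
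$\alpha<2$, and for $\alpha\geq2$ it suffices to treat the inputs $\{0,1,2\}$. Let
both channels map $2$ to a uniform bit. Let $W_1$ transmit $0$ and $1$ without error,
and let $W_2$ map both of them to $0$. For an input distribution $(x_0,x_1,x_2)$, put
$c=2^{-\alpha}x_2$. Concavity of $t\mapsto t^p$ gives
\begin{align}
(x_0+c)^p+(x_1+c)^p\geq(x_0+x_1+c)^p+c^p,
\end{align}
which says that $W_1\mc^\alpha W_2$. Now let $X$ be uniform and let $U$ indicate
whether $X=2$. Then $Y_1$ is independent of $U$ and $Y_2$ is not, so
$I^S_\alpha(U:Y_1)=0<I^S_\alpha(U:Y_2)$.\qed
\end{proof}

\subsection{Quantum auxiliary systems}

The auxiliary variable, in contrast, may even be quantum. For a finite-dimensional
state $\sum_y\rho_y\otimes|y\rangle\langle y|$ of $UY$ with $Y$ classical, define
$H^A_\alpha(U|Y)$ through $K_\alpha(U|Y)=\sum_y\|\rho_y\|_\alpha$, where the norm is
the Schatten norm.

We use the following theorem of Hein\"avaara~\cite{Heinavaara}. For Hermitian
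matrices $A_0,A_1$ there is a positive measure $\nu$ on $\mathbb R^2$ such that
\begin{align}\label{eq:tjsm}
\operatorname{tr}\tilde\varphi(aA_0+bA_1)=\int\varphi(az_0+bz_1)\dd\nu(z),\qquad
\tilde\varphi(x):=\int_0^1\frac{1-\tau}{\tau}\varphi(\tau x)\dd\tau,
\end{align}
for all real $a,b$ and all measurable $\varphi$ for which $\varphi(t)/t$ is locally
integrable.

\begin{corollary}
For $\alpha\geq2$, inequalities~\eqref{eq:comb} and~\eqref{eq:sandwich} remain true
when $U$ is a finite-dimensional quantum system and $R$, the $X_i$ and the channels
are classical.
\end{corollary}

\begin{proof}
As in Corollary~\ref{cor:comb}, it suffices to show that
$\sum_y\|W(y|0)A_0+W(y|1)A_1\|_\alpha$ is monotone in the $\alpha$-more capable order
for all positive semidefinite $A_0,A_1$. For $\varphi(t)=(\pm t)_+^\alpha$ we have
$\tilde\varphi=\varphi/(\alpha(\alpha+1))$. With the minus sign and
$(a,b)=(1,0),(0,1)$, Equation~\eqref{eq:tjsm} shows that $\nu$ is concentrated on the
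nonnegative quadrant. With the plus sign it then gives
\[
\|aA_0+bA_1\|_\alpha^\alpha=\alpha(\alpha+1)\int(az_0+bz_1)^\alpha\dd\nu(z),
\qquad a,b\geq0.
\]
Approximate $z_0$ and $z_1$ in $L^\alpha(\nu)$ by nonnegative simple functions. This
exhibits $\|aA_0+bA_1\|_\alpha$ as a pointwise limit of functions $\|af+bg\|_\alpha$
with nonnegative vectors $f,g$. For these the monotonicity follows from
Theorem~\ref{thm:rep}, and it passes to the limit.\qed
\end{proof}

\section{Conclusions}

For binary inputs, the R\'enyi more capable and less noisy orders merge at
$\alpha=2$. From that order on, a comparison of two mutual information curves
controls the Arimoto entropy of every variable after any number of independent
channel uses. We have not determined how large the auxiliary alphabet must be for
$1<\alpha<2$, and in particular whether two letters suffice. Our proof also uses that
the channel outputs are classical, and it would be interesting to know whether a
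similar threshold exists for quantum outputs.

\end{document}
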